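\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Cong}{Cong}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ta}{\mathbf{a}}
\newcommand{\tb}{\mathbf{b}}
\newcommand{\tx}{\mathbf{x}}
\newcommand{\ty}{\mathbf{y}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{A parameterized approximation scheme for VM allocation\\
in arbitrary undirected networks with splittable routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
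\maketitle

\begin{abstract}
A cloud tenant asks for $k$ virtual machines (VMs) with bandwidth guarantees between them, and the provider must choose servers so that the most loaded link is as lightly loaded as possible. Requests are often small and data centers are large, so one wants a running time whose exponent in the network size does not grow with $k$. Dutta, Kapralov, Post and Shinde achieved this when the network is a tree.

We remove the restriction to trees at an arbitrarily small loss. For any undirected capacitated network in which traffic may be split over paths, any weighted request graph, and any $\eps\in(0,1]$, we find an allocation whose congestion is at most $1+\eps$ times the optimum. No server is overloaded. The algorithm is always correct, and its expected running time is $F(k,\eps)$ times a fixed polynomial in the input length, where $F$ is elementary but very large. The proof rests on a distance that measures how strongly two nodes can compete for bandwidth, and on an entropy bound for the balls of this distance. Short reductions explain the form of the result: exact optimization is W[1]-hard, any approximation in directed networks is W[1]-hard when VMs have lists of permitted servers, and with single-path routing a ratio below $6/5$ is NP-hard for three VMs and a gateway.
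\end{abstract}

\section{Introduction}\label{sec:intro}

A provider that sells bandwidth guarantees along with virtual machines (VMs) has to decide where each VM will run. The tenant describes its application by a request graph, whose nodes are VMs and whose edge weights are bandwidths. The provider maps the VMs to servers and routes the traffic, and it wants to keep the congestion, the largest ratio of load to capacity on a link, low.

Dutta, Kapralov, Post and Shinde~\cite{DKPS} showed that this problem is hard to approximate even on tree networks. They also pointed out that the size $k$ of a request is often tiny compared with the size $n$ of the network, and gave an exact $O(3^kn)$ time algorithm for trees. Trying all placements takes roughly $n^k$ steps, so the gain is that $k$ leaves the exponent of $n$.

Their algorithm depends on the fact that in a tree, the load on a link is determined by the set of VMs placed below it. Networks such as fat trees~\cite{AlFares} spread traffic over many paths, and earlier tenants leave irregular residual capacities on their links. In such a network a single guarantee may be carried by thousands of thin paths, and whether two servers get in each other's way depends on all of them. It is therefore not clear that a small request makes the problem any easier. We show that it does, in every undirected network with splittable routing, once an error of $1+\eps$ is allowed.

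\subsection{Our Contributions}

Our main result is the following. The model is defined in Section~\ref{sec:prelim}, and $|I|$ denotes the length of the input, with all numbers in binary.

\begin{theorem}\label{thm:main}
Suppose we are given a connected undirected network with positive rational capacities, a weighted request graph on $k$ nodes, a list of permitted servers for each of these nodes, and $\eps\in(0,1]$. Suppose that routing is splittable. There is a randomized algorithm that, if any embedding exists, always returns one of congestion at most $(1+\eps)\OPT$. Its expected running time is $F(k,\eps)\,|I|^{O(1)}$, where
\[
F(k,\eps)=\exp\exp\exp\bigl(2^{O(k)}/\eps\bigr).
\]
\end{theorem}

The exponent of $|I|$ is an absolute constant. Nothing is assumed about the shape of either graph or the range of the weights. The theorem extends to servers that can host several VMs, with server capacities respected exactly (Section~\ref{sec:other}). Because of the size of $F$, it should be read as a result about the complexity of the problem, and we report no simulations.

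Three short reductions show that natural strengthenings are out of reach. Computing the optimum exactly is W[1]-hard in $k$, even with unit capacities and a uniform star request. In directed networks with lists, every finite ratio is W[1]-hard. If each request edge must follow a single path, every ratio below $6/5$ is NP-hard for $k=4$. On a tree, the single-path and splittable models coincide.

The main idea of the algorithm is to attach to each set $Z$ of nodes a distance $d_Z$, computable by linear programming, with two properties. First, groups of servers that are far apart in $d_Z$ interact almost only through $Z$, so one group can be replaced by a look-alike without regard to the others. Second, a ball of bounded radius in $d_Z$ contains few essentially different groups, however large $Z$ is. We then add the nodes of the network to $Z$ one at a time. All distances start at $0$ and end at $\infty$, so every placement has a moment at which it breaks into distant pieces, and just before that moment it lies in a bounded ball. A dynamic program rebuilds it from representatives of the pieces.

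\subsection{Outline of the paper}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:hardness} contains the three reductions. Section~\ref{sec:algo}, which does not depend on them, proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

Ballani et al.~\cite{Ballani} allocate uniform requests, called virtual clusters, in tree networks. The dynamic program of~\cite{DKPS} handles arbitrary small requests, and Figiel et al.~\cite{Figiel} give a similar running time for a minimum cost version with several resources. Both need a tree. One can replace a general network by a single tree that approximates its flows~\cite{Racke,HHR} and then run the dynamic program, but this loses a factor polylogarithmic in $n$.

For general networks, Bansal, Lee, Nagarajan and Zafer~\cite{BLNZ} obtain polylogarithmic ratios when the request is a tree of bounded depth or a uniform complete graph. Rost and Schmid~\cite{RS} give approximation algorithms whose running time depends on a width parameter of the request. These algorithms handle large requests, but they may exceed server capacities. We know of no earlier algorithm that handles arbitrary requests and undirected networks in time $f(k)|I|^{O(1)}$ with a ratio bounded by an absolute constant.

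The closest exact result is the theorem of Grohe, Kawarabayashi, Marx and Wollan~\cite{GKMW} that immersion testing is fixed-parameter tractable. This is the feasibility problem for single-path routing with unit demands and unit capacities. A solution there consists of a bounded number of paths. In our setting neither the number of paths nor the number of links in a tight cut is bounded in terms of $k$.

Several parts of our proof adapt known ideas. Lemma~\ref{lem:exposed} is a capacitated relative of the anti-isolation lemma (see~\cite{PW}), which comes from Marx's important separators~\cite{Marx} and applies to cuts with few edges. Lemma~\ref{lem:screens} is a sampling argument in the style of Clarkson~\cite{Clarkson} and G\"artner and Welzl~\cite{GW}. Lemma~\ref{lem:signature} is a dual form of the sketch of Andoni, Gupta and Krauthgamer~\cite{AGK}, which records the flows among a \emph{given} set of terminals up to $1+\eps$. Building partial solutions at the moment their pieces begin to interact is the pattern of algorithms for bounded twin-width~\cite{TwinWidth}, and the greedy choice of scattered representatives is familiar from first-order model checking~\cite{FG}. Finally, like the approximation scheme of Lokshtanov, Saurabh and Surianarayanan for minimum $k$-cut~\cite{LSS}, we use the fact that a factor $(\log n)^{f(k)}$ is affordable.

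\section{Preliminaries}\label{sec:prelim}

The network $N=(W,E)$ is a connected simple undirected graph on $n$ nodes, and each link $uv\in E$ has a rational capacity $c_{uv}>0$. The request graph $G_R=(V,R)$ has nodes $V=\{1,\dots,k\}$, and each edge $ij\in R$ has a rational demand $f_{ij}>0$. Each $i\in V$ has a list $L_i\subseteq W$. An \emph{embedding} is an injective map $\pi:V\to W$ with $\pi(i)\in L_i$ for all $i$. In the model of~\cite{DKPS}, the list of every VM is the set of all servers, and one further request node has the gateway $g$ as its only option. We count this node in $k$.

A \emph{flow} is a finite family of walks with positive weights. Its load on a link is the total weight crossing the link in either direction, counted with multiplicity. A flow \emph{fits} in given capacities if no load exceeds the capacity. A routing for $\pi$ sends $f_{ij}$ units between $\pi(i)$ and $\pi(j)$ for all $ij\in R$ at once. We write $\Cong(\pi)$ for the least $\alpha$ such that some routing fits in the capacities $\alpha c$. This value is computed by a linear program. The goal is to approximate $\OPT=\min_\pi\Cong(\pi)$. Bipartite matching decides whether an embedding exists and solves the case $R=\emptyset$, so we assume that one exists and that $R\ne\emptyset$. In particular $2\le k\le n$.

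A \emph{tuple} is a sequence $\ta=(a_1,\dots,a_j)$ of distinct nodes of $N$, with $1\le j\le k$. We view embeddings as $k$-tuples. The \emph{color} of a node $v$ is the set $\{i: v\in L_i\}$.

A \emph{potential} is a map $\phi:W\to\RR^k$. Writing $|\cdot|$ for the $\ell_\infty$ norm, its \emph{variation} is
\[
\Var(\phi)=\sum_{uv\in E}c_{uv}\,|\phi(u)-\phi(v)|.
\]
We use the same notation for real-valued functions on $W$.

\begin{lemma}\label{lem:dual}
For every embedding $\ta$, the value $\Cong(\ta)$ is the maximum of $\sum_{ij\in R}f_{ij}|\phi(a_i)-\phi(a_j)|/\Var(\phi)$ over nonconstant potentials $\phi$.
\end{lemma}
\begin{proof}
By linear programming duality for concurrent flow (see, e.g., \cite[Lemma 2.2]{AGK}), $\Cong(\ta)$ is the maximum of $\sum_{ij} f_{ij}\,\mathrm{dist}_\ell(a_i,a_j)/\sum_{uv} c_{uv}\ell_{uv}$ over nonzero length functions $\ell\ge0$. A potential gives the lengths $\ell_{uv}=|\phi(u)-\phi(v)|$, whose ratio is at least as large. Conversely, given $\ell$, let $\phi(v)=(\mathrm{dist}_\ell(v,a_i))_{i=1}^k$. Then $|\phi(u)-\phi(v)|\le\ell_{uv}$ on every link, and $|\phi(a_i)-\phi(a_j)|=\mathrm{dist}_\ell(a_i,a_j)$.
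\end{proof}

Let $Z\subseteq W$ and $\delta\ge0$. For tuples $\ta,\tb$ of the same length we write $\ta\approx_{Z,\delta}\tb$ if $a_i$ and $b_i$ have the same color for all $i$, if for every potential $\phi$ there is a potential $\psi$ with
\[
\psi=\phi\text{ on }Z,\qquad \psi(b_i)=\phi(a_i)\text{ for all }i,\qquad \Var(\psi)\le e^{\delta}\Var(\phi),
\]
and if the same holds with $\ta$ and $\tb$ exchanged. We call $\delta$ the \emph{error}. The relation persists when $Z$ shrinks, and errors add along a chain of tuples. If $\ta$ is an embedding and $\ta\approx_{\emptyset,\delta}\tb$, then $\tb$ is an embedding, and by Lemma~\ref{lem:dual} their congestions are within a factor $e^\delta$ for every request graph on $V$.

\section{Hardness results}\label{sec:hardness}

The reductions in this section use standard methods, and their purpose is to mark the limits of Theorem~\ref{thm:main}. We start from 3-SAT and from the following problems.

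\begin{theorem}[{see \cite[Chapter 13]{Book}}]
The following problems are W[1]-hard with parameter $h$: deciding whether a regular graph has an independent set of size $h$, and deciding whether an $h$-partite graph with given parts has a clique of size $h$.
\end{theorem}

\subsection{Exact solutions}

\begin{theorem}\label{thm:exact}
Deciding whether $\OPT\le1$ is W[1]-hard with parameter $k$, even if all capacities are $1$ and the request is a star with equal demands centered at the gateway. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm achieves ratio $1+\eps$ for all $\eps$ in time $f(k)(|I|/\eps)^{O(1)}$ with $f$ computable.
\end{theorem}
\begin{proof}
Let $H$ be a $D$-regular graph with $D\ge1$. Create a server for each vertex of $H$ and a switch for each edge. Link each switch to its two endpoints and to the gateway. The request has $h$ VMs, each with demand $D$ to the gateway.

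If the chosen servers are independent in $H$, each sends one unit through each of its switches, and the congestion is $1$. Otherwise two chosen servers share a switch. Exactly $2D-1$ links leave this set of three nodes, and they must carry $2D$ units. So the congestion exceeds $1+\frac1{2D}$, and we may take $\eps=\frac1{2D}$.
\end{proof}

\subsection{Directed networks}

Here links and demands have directions, and flow must follow them. A related reduction, for a cost version of the problem, appears in~\cite{Figiel}.

\begin{theorem}\label{thm:directed}
In directed networks with lists, it is W[1]-hard with parameter $k$ to distinguish $\OPT\le1$ from the case in which no embedding can be routed at all.
\end{theorem}
\begin{proof}
Let $H$ have parts $P_1,\dots,P_h$. The network has a node for each vertex and each edge of $H$, and a unit capacity arc from each edge to each of its endpoints. There is a VM $v_i$ with list $P_i$ for each $i$. For $i<j$ there is a VM $v_{ij}$ whose list is the set of edges between $P_i$ and $P_j$, and it sends one unit to each of $v_i$ and $v_j$. An embedding can be routed exactly when it selects the vertices and edges of a clique, and then its congestion is $1$.
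\end{proof}

\subsection{Single-path routing}

Routing on a constant number of paths is known to be hard in closely related settings~\cite{BKS,KS}. We give a direct proof for ours.

\begin{theorem}\label{thm:single}
If each request edge must be routed on one path, it is NP-hard to distinguish optimal congestion at most $1$ from at least $6/5$, even in undirected networks and for requests with three VMs and a gateway.
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $m$ clauses and $h$ variables, all of which occur. Create nodes $x_0=g,x_1,\dots,x_h$. Join $x_{i-1}$ to $x_i$ by two internally disjoint paths, called rails, one for each literal of variable $i$. The rail of a literal with $q$ occurrences has $2q+1$ links with capacities $4,5,4,\dots,5,4$, and each link of capacity $5$ represents one occurrence. Create nodes $y_0,\dots,y_m$ and a link $gy_0$ of capacity $2$. For each occurrence in clause $j$, join one end of its link to $y_{j-1}$ and the other to $y_j$, by links of capacity $2$. The only servers are three new leaves: two at $x_h$, with links of capacity $4$ and $3$, and one at $y_m$, with a link of capacity $2$. The three VMs have demands $4$, $3$ and $2$ to the gateway.

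Given a satisfying assignment, send demand $4$ along the rails of the false literals and demand $3$ along those of the true literals. Send demand $2$ through $y_0,\dots,y_m$, using a true occurrence in each clause. The congestion is $1$.

Now suppose the congestion is below $6/5$. Loads are integers and capacities are integers of size at most $5$, so no capacity is exceeded. This forces the placement. Demands $4$ and $3$ cannot use a link of capacity $2$ or share a link, so they take opposite rails at every variable. Call a literal true if demand $3$ uses its rail. The only rail links with room for demand $2$ are occurrences of true literals. Since demand $2$ reaches $y_m$, every clause contains one.
\end{proof}

\section{Algorithm}\label{sec:algo}

The core of the algorithm does not look at the request edges. It computes a short list of embeddings that serves all requests at once.

\begin{theorem}\label{thm:family}
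Let $N$ be a connected undirected network with capacities in $[1,\kappa]$, and put $\Lambda=1+\log_2(n^2\kappa)$. Given $N$, lists $L_1,\dots,L_k$ and $\eps\in(0,1]$, one can compute a family $\cF$ of embeddings with the following property. For every embedding $\ta$ there is $\tb\in\cF$ such that, for every request graph on $V$, the splittable congestions of $\ta$ and $\tb$ are within a factor $1+\eps$. The size of $\cF$ and the expected running time are at most $F(k,\eps)\,\Lambda^{q}\,|I|^{O(1)}$, where $q=\exp(2^{O(k)}/\eps)$ and $F$ has the form given in Theorem~\ref{thm:main}.
\end{theorem}

We first deduce Theorem~\ref{thm:main}. Sections~\ref{sec:distance} to~\ref{sec:dp} then prove Theorem~\ref{thm:family}.

\subsection{Compression of bandwidth scales}\label{sec:scales}

The capacities in the input may span an exponential range. However, a demand can hardly use a link that is far too thin for it, and it hardly loads a link that is far too wide. This lets us shrink the range.

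\begin{lemma}\label{lem:compress}
Let $\eta\in(0,1]$ and $Q=\lceil 50n^2/\eta\rceil$. In polynomial time we can replace all capacities and demands by numbers in $[1,Q^{k^2}]$ so that an embedding with congestion $\alpha\le4$ in either instance has congestion at most $\alpha+\eta$ in the other.
\end{lemma}
\begin{proof}
Let $J$ be the union of the intervals $[\ln (f_{ij}/Q),\ln (f_{ij}Q)]$ over $ij\in R$. Replace each capacity or demand $x$ by $\theta(x)$, where $\ln\theta(x)$ is the length of $J\cap(-\infty,\ln x]$. The function $\theta$ is nondecreasing and has values in $[1,Q^{2|R|}]\subseteq[1,Q^{k^2}]$. Each new number is a product of at most $|R|$ ratios of numbers of the form $x$ or $f_{ij}Q^{\pm1}$, so it is a rational of polynomial length. For every request edge and link, the ratios $f_{ij}/c_{uv}$ and $\theta(f_{ij})/\theta(c_{uv})$ are equal, or both at least $Q$, or both at most $1/Q$.

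View a routing of congestion $\alpha$ in one instance as a probability distribution on paths for each request edge. A link with ratio at least $Q$ for $ij$ is used by $ij$ with probability at most $\alpha/Q$. Condition each distribution on avoiding all such links, which multiplies probabilities by at most $1/(1-4n^2/Q)$. Use the result in the other instance. Request edges with ratio at most $1/Q$ add at most $|R|/Q\le n^2/Q$ to the congestion of a link, and the remaining ratios are unchanged. So the congestion is at most
\[
\frac{\alpha}{1-4n^2/Q}+\frac{n^2}{Q}\le\alpha\Bigl(1+\frac{\eta}{10}\Bigr)+\frac{\eta}{50}\le\alpha+\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:family}]
The optimum lies between $\max f_{ij}/\sum c_{uv}$ and $\sum f_{ij}/\min c_{uv}$. Hence one of polynomially many powers of two scales the demands so that $1\le\OPT\le2$. For each of these scalings, apply Lemma~\ref{lem:compress} and then Theorem~\ref{thm:family}, both with accuracy $\eta=\eps/5$. Evaluate every embedding obtained in the original instance, and return the best.

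For the correct scaling, the family contains an embedding whose congestion in the compressed instance is at most $(1+\eta)(\OPT+\eta)\le4$. Before compression its congestion is at most $(1+\eta)(\OPT+\eta)+\eta\le(1+\eps)\OPT$.

After compression, $\Lambda=O(k^2\ln(n/\eps))$. Since $(\ln x)^q\le q!\,x$ for $x\ge1$, we get $\Lambda^q\le (O(k^2q))^q\,n/\eps$. The part that does not depend on $n$ is absorbed into $F$.
\end{proof}

\subsection{The screening distance}\label{sec:distance}

For $w:W\to\RR_{\ge0}$ define new capacities
\[
c^w_{uv}=c_{uv}\min\{w(u),w(v)\}.
\]
Note that $c^w+c^{w'}\le c^{w+w'}$ and $\Var(w+w')\le\Var(w)+\Var(w')$, and that both $c^w$ and $\Var(w)$ scale linearly with $w$. For $Z,Y\subseteq W$ and $a\in W$, the \emph{screening distance} is
\[
d_Z(a,Y)=\min\bigl\{\Var(w):\ w\ge0,\ \ w=0\text{ on }Z,\ \ \text{a unit flow from $a$ to the set $Y$ fits in }c^w\bigr\}.
\]
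It is $0$ if $a\in Y$, and $\infty$ if no such $w$ exists. It can be computed by a linear program of polynomial size. We write $d_Z(a,b)$ when $Y=\{b\}$, and $B_Z(o,r)=\{a:d_Z(a,o)\le r\}$.

To get a feel for the definition, let $w$ be a multiple of the indicator of a set that avoids $Z$. It certifies that $a$ and $b$ are close if the flow they can exchange inside the set is comparable to the capacity of its boundary.

\begin{lemma}\label{lem:metric}
The screening distance has the following properties.
\begin{enumerate}
\item[(a)] $d_Z(a,Y)$ does not decrease when $Z$ grows. Also $d_\emptyset(a,b)=0$, and $d_Z(a,Y)=\infty$ if $a\in Z\setminus Y$.
\item[(b)] $d_Z(a,b)$ is symmetric and satisfies the triangle inequality.
\item[(c)] If $Y\neq\emptyset$, then $d_Z(a,Y)\ge\min_{b\in Y}d_Z(a,b)/|Y|$.
\item[(d)] If $d_Z(a,Y)\ge D>0$ and $w\ge0$ vanishes on $Z$, then every flow from $a$ to $Y$ that fits in $c^w$ has value at most $\Var(w)/D$.
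\end{enumerate}
\end{lemma}
\begin{proof}
For (a), a larger $Z$ adds constraints. If $Z=\emptyset$, a large constant $w$ is feasible because $N$ is connected. If $a\in Z$, then $c^w$ vanishes on all links at $a$. For (b), reverse the flow, or add the two functions and concatenate the two flows. For (c), some $b\in Y$ receives at least $1/|Y|$ of the unit flow, and we multiply $w$ by $|Y|$. For (d), divide $w$ by the value of the flow.
\end{proof}

The next lemma says that tuples that look alike from $Z$ also look alike from everything far away in $d_Z$.

\begin{lemma}\label{lem:exchange}
Let $\ta\approx_{Z,\delta}\tb$ and $Y\subseteq W$. Suppose that $d_Z(x,Y)\ge D>0$ for every entry $x\notin Z$ of $\ta$ or $\tb$. Then $\ta\approx_{Z\cup Y,\;\delta+8k/D}\tb$.
\end{lemma}
\begin{proof}
We may assume $Y\ne\emptyset$, and by symmetry it suffices to prove one direction. Let $X$ be the set of entries of $\ta$ and $\tb$ outside $Z$. Then $|X|\le2k$ and $X\cap Y=\emptyset$.

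Given a potential $\phi$, let $\psi$ have minimum variation subject to
\begin{equation}\label{eq:psi}
\psi=\phi\text{ on }Z,\qquad\psi(b_i)=\phi(a_i)\text{ for all }i.
\end{equation}
This is a linear program. By hypothesis it is feasible and $\Var(\psi)\le e^\delta\Var(\phi)$. The function $w=|\phi-\psi|$ vanishes on $Z$, and $\Var(w)\le\Var(\phi)+\Var(\psi)\le2e^\delta\Var(\phi)$. By Lemma~\ref{lem:metric}(d), the maximum flow from $X$ to $Y$ in $c^w$ is at most $2k\Var(w)/D$. So there is a set $C$ with $X\subseteq C\subseteq W\setminus Y$ whose boundary has $c^w$-capacity at most $4ke^\delta\Var(\phi)/D$.

Exchange the two potentials on $C$. That is, let $\phi'$ equal $\psi$ on $C$ and $\phi$ elsewhere, and let $\psi'$ equal $\phi$ on $C$ and $\psi$ elsewhere. A link that does not cross the boundary of $C$ contributes the same amount to $\Var(\phi')+\Var(\psi')$ as to $\Var(\phi)+\Var(\psi)$. For a crossing link $uv$, the triangle inequality, applied either at $u$ or at $v$, gives
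\[
|\psi(u)-\phi(v)|+|\phi(u)-\psi(v)|\le|\phi(u)-\phi(v)|+|\psi(u)-\psi(v)|+2\min\{w(u),w(v)\}.
\]
Therefore
\begin{equation}\label{eq:swap}
\Var(\phi')+\Var(\psi')\le\Var(\phi)+\Var(\psi)+\frac{8k}{D}e^\delta\Var(\phi).
\end{equation}
The potential $\psi'$ agrees with $\phi$ on $Z$ and on the entries of $\ta$. Applying $\ta\approx_{Z,\delta}\tb$ to $\psi'$ gives a solution of~\eqref{eq:psi} with variation at most $e^\delta\Var(\psi')$. By the minimality of $\psi$, we have $\Var(\psi')\ge e^{-\delta}\Var(\psi)$. Hence
\[
\Var(\psi)-\Var(\psi')\le(1-e^{-\delta})\Var(\psi)\le(e^\delta-1)\Var(\phi),
\]
and~\eqref{eq:swap} yields $\Var(\phi')\le e^\delta(1+8k/D)\Var(\phi)\le e^{\delta+8k/D}\Var(\phi)$. Finally, $\phi'=\phi$ on $Z\cup Y$, and $\phi'(b_i)=\psi(b_i)=\phi(a_i)$ for all $i$.
\end{proof}

\subsection{Screening a ball with few nodes}\label{sec:screens}

We now show that the nodes of a ball in $d_Z$ can in turn be screened from $Z$ by small sets. The tool is an inequality that limits how much $\ln w$ can change along a flow that fits in $c^w$.

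\begin{lemma}\label{lem:log}
Suppose a flow fits in $c^w$, and each of its walks $P$ has at least one link. Let $P$ have weight $\gamma_P$ and endpoints $s_P,t_P$. Then $w$ is positive on every walk, and
\[
\sum_P\gamma_P\,|\ln w(s_P)-\ln w(t_P)|\le\Var(w).
\]
\end{lemma}
\begin{proof}
A link that carries flow has $c^w_{uv}>0$, so $w$ is positive at both ends. By the triangle inequality along each walk, the left side is at most the sum of $c^w_{uv}|\ln w(u)-\ln w(v)|$ over these links. Now use $\min\{x,y\}\,|\ln x-\ln y|\le|x-y|$ for $x,y>0$.
\end{proof}

Fix $Z\subseteq W$, a node $o\notin Z$ and a positive integer $r$. By Lemma~\ref{lem:metric}(a), the ball $B_Z(o,r)$ is disjoint from $Z$. For $A\subseteq B_Z(o,r)$, call $a\in A$ \emph{exposed in $A$} if $d_{A\setminus\{a\}}(a,Z)\le r$.

\begin{lemma}\label{lem:exposed}
In every set $A\subseteq B_Z(o,r)$, at most $e^{6r}$ nodes are exposed.
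\end{lemma}
\begin{proof}
Let $a_1,\dots,a_m$ be the exposed nodes, with $m\ge1$. For each $i$ there are two nonnegative functions of variation at most $r$:
\begin{itemize}
\item $w_i$, which vanishes on $A\setminus\{a_i\}$, such that a unit flow from $a_i$ to $Z$ fits in $c^{w_i}$;
\item $w'_i$, which vanishes on $Z$, such that a unit flow from $o$ to $a_i$ fits in $c^{w'_i}$. (This flow is trivial if $a_i=o$.)
\end{itemize}
Let $\zeta_i\in Z$ be the last node of a walk drawn from the first flow according to its weights. Concatenating the two flows gives a unit flow from $o$ to $Z$ whose last node has the same distribution. Since $a_i,o\notin Z$, all walks of these two flows to $Z$ have at least one link.

For a nonempty $J\subseteq\{1,\dots,m\}$, put $w_J=\sum_{i\in J}w_i$ and $h_J=\sum_{i\in J}(w_i+w'_i)$. The flows from $a_i$ to $Z$ for $i\in J$ fit together in $c^{w_J}$, and $w_J(a_i)=w_i(a_i)$. The concatenated flows for $i\in J$ fit together in $c^{h_J}$, and $h_J=w_J$ on $Z$. Two applications of Lemma~\ref{lem:log} give
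\[
\sum_{i\in J}\mathbb E\,\bigl|\ln w_i(a_i)-\ln w_J(\zeta_i)\bigr|\le r|J|,
\qquad
\sum_{i\in J}\mathbb E\,\bigl|\ln h_J(o)-\ln w_J(\zeta_i)\bigr|\le 2r|J|,
\]
where all arguments of the logarithms are positive. Adding them,
\begin{equation}\label{eq:entropy}
\sum_{i\in J}\bigl|\ln h_J(o)-\ln w_i(a_i)\bigr|\le3r|J|.
\end{equation}
Let $\beta_i=h_{\{i\}}(o)/h_{\{1,\dots,m\}}(o)$. Combining~\eqref{eq:entropy} for $J=\{1,\dots,m\}$ with~\eqref{eq:entropy} for each singleton gives $\sum_i\ln(1/\beta_i)\le6rm$. The $\beta_i$ are positive and sum to $1$, so $\sum_i\ln(1/\beta_i)\ge m\ln m$ by convexity. Thus $m\le e^{6r}$.
\end{proof}

Say that a set $S$ \emph{screens} $a$ if $d_S(a,Z)>r$.

\begin{lemma}\label{lem:screens}
Let $\mu=4\cdot3^{6r}$. In expected polynomial time we can find at most $1+\log_2n$ sets, each of size at most $\mu$, such that every node of $B_Z(o,r)$ is screened by one of them.
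\end{lemma}
\begin{proof}
Let $U$ be the set of nodes of the ball that are not yet screened. Every subset of the ball screens its own elements, by Lemma~\ref{lem:metric}(a). If $|U|\le\mu$, output $U$ and stop.

Otherwise choose $S\subseteq U$ of size $\mu-1$ uniformly at random. Let $a$ be uniform in $U\setminus S$. Conditioned on $A=S\cup\{a\}$, the node $a$ is uniform in $A$, and $S$ fails to screen it exactly when it is exposed in $A$. By Lemma~\ref{lem:exposed} this has probability at most $e^{6r}/\mu\le1/4$. By Markov's inequality, with probability at least $1/2$ the set $S$ screens at least half of $U$. We test this by linear programming and resample until it holds. Then we output $S$ and continue with the remaining nodes.
\end{proof}

\subsection{Classifying the tuples in a ball}\label{sec:classes}

From now on capacities lie in $[1,\kappa]$, and we fix the parameters
\[
\rho=\lceil72k^3/\eps\rceil,\qquad r_j=20^j\rho,\qquad r=2r_k,\qquad\mu=4\cdot3^{6r},\qquad p=k\mu+k+1,\qquad M=2p^3\rho.
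\]
We first classify tuples as seen from a small set.

\begin{lemma}\label{lem:signature}
Let $S\subseteq W$ with $|S|\le p-k$, and let $j\le k$. Each $j$-tuple can be given a \emph{signature} over $S$, from a set of size at most
\[
\Gamma_0=2^{k^2}(p+1)^k\,\Lambda^{p^2}\,(p^3M+1)^{(2M+1)^{kp}},
\]
so that tuples $\ta,\tb$ with the same signature satisfy $\ta\approx_{S,1/\rho}\tb$. A signature can be computed in time $\Gamma_0^{O(1)}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
The first part of the signature of $\ta$ records the color of each entry and which element of $S$, if any, it equals. There are at most $2^{k^2}(p+1)^k$ possibilities. Let $x_1,\dots,x_m$ list the elements of $S$ in a fixed order, followed by the entries of $\ta$ outside $S$, so that $m\le p$.

The second part records, for all $i<l$, the value of a minimum cut between $x_i$ and $x_l$, rounded down to a power of two. Call this number $\lambda_{il}$. It lies in $[1,n^2\kappa]$, so there are at most $\Lambda^{p^2}$ possibilities.

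For $y=(y_1,\dots,y_m)\in(\RR^k)^m$, let $\Psi(y)$ be the least variation of a potential $\phi$ with $\phi(x_i)=y_i$ for all $i$. This is a seminorm in $y$, it is unchanged by adding the same vector to all $y_i$, and it is computed by a linear program. We claim that
\begin{equation}\label{eq:sandwich}
\max_{i<l}\lambda_{il}|y_i-y_l|\le\Psi(y)\le2\sum_{i<l}\lambda_{il}|y_i-y_l|.
\end{equation}
For the left inequality, sum the changes of $\phi$ along a maximum flow from $x_i$ to $x_l$. For the right one, fix a minimum cut for each pair, and let $\ell_{uv}$ be the sum of $|y_i-y_l|$ over the pairs whose cut contains $uv$. Then $\mathrm{dist}_\ell(x_i,x_l)\ge|y_i-y_l|$. Use McShane's extension~\cite{McShane}: let coordinate $t$ of $\phi(v)$ be $\min_i\bigl(y_{i,t}+\mathrm{dist}_\ell(v,x_i)\bigr)$. Then $\phi(x_i)=y_i$, and $|\phi(u)-\phi(v)|\le\ell_{uv}$ on every link. So $\Var(\phi)\le\sum c_{uv}\ell_{uv}$, which proves the claim.

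Let $T$ be a maximum weight spanning tree on $\{1,\dots,m\}$ for the weights $\lambda$, with ties broken by a fixed rule. We can regard $\Psi$ as a function of the vector $\xi\in\RR^{k(m-1)}$ with blocks $\lambda_{il}(y_i-y_l)$ for $il\in T$, $i<l$. Every edge on the path in $T$ between any $i$ and $l$ has weight at least $\lambda_{il}$, so $\lambda_{il}|y_i-y_l|\le p|\xi|$ for all pairs. Hence~\eqref{eq:sandwich} gives
\[
|\xi|\le\Psi(\xi)\le p^3|\xi|.
\]
The third part of the signature records $\lfloor\Psi(\xi)\rfloor$ for all integer vectors $\xi$ with $|\xi|\le M$. This accounts for the last factor of $\Gamma_0$.

Suppose $\ta$ and $\tb$ have the same signature, and let $\Psi,\Psi'$ be their seminorms. The map from $y$ to $\xi$ is the same for both. If $|\xi|=M$, then rounding $\xi$ to a nearest integer vector changes each seminorm by at most $p^3/2$. So
\[
|\Psi(\xi)-\Psi'(\xi)|\le p^3+1\le M/\rho\le\min\{\Psi(\xi),\Psi'(\xi)\}/\rho.
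\]
By homogeneity, $\Psi$ and $\Psi'$ are within a factor $e^{1/\rho}$ everywhere. (If $m=1$, both are zero.) Given a potential $\phi$, take $y_i=\phi(x_i)$. Then $\Psi'(y)\le e^{1/\rho}\Psi(y)\le e^{1/\rho}\Var(\phi)$, and a potential attaining $\Psi'(y)$ is the one required by the definition of $\approx$. The other direction is symmetric.
\end{proof}

Inside a ball, we can do the same for a set of any size. Put $\Gamma=\Lambda^k\Gamma_0$.

\begin{lemma}\label{lem:classes}
Let $Z\subseteq W$, $o\notin Z$ and $z\in W$. Let $\cC$ be a set of $j$-tuples with entries in $B_Z(o,r)$. In expected time $(1+|\cC|)\,\Gamma^{O(1)}|I|^{O(1)}$ we can partition $\cC$ into at most $\Gamma$ classes so that $\ta\approx_{Z\cup\{z\},\,2/\rho}\tb$ whenever $\ta$ and $\tb$ are in the same class.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:screens}, and assign to each node of the ball one of the sets that screens it. For $\ta\in\cC$, let $S(\ta)$ be the union of $\{z\}$ and the sets assigned to the entries of $\ta$. It has at most $k\mu+1=p-k$ elements and takes at most $\Lambda^k$ different values. Put two tuples in the same class if they have the same set $S$ and the same signature over $S$.

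Two such tuples satisfy $\ta\approx_{S,1/\rho}\tb$. By Lemma~\ref{lem:metric}(a), each of their entries $x$ has $d_S(x,Z)>r$. Apply Lemma~\ref{lem:exchange} with $S$ in the role of $Z$ and $Z$ in the role of $Y$. It shows that $\ta$ and $\tb$ are related over $S\cup Z\supseteq Z\cup\{z\}$, with error $1/\rho+8k/r\le2/\rho$.
\end{proof}

\subsection{The dynamic program}\label{sec:dp}

List the nodes of $N$ in any order as $z_1,\dots,z_n$, and let $Z_t=\{z_1,\dots,z_t\}$. We abbreviate $d_{Z_t}$ to $d_t$ and $B_{Z_t}$ to $B_t$. By Lemma~\ref{lem:metric}(a), $0=d_0\le d_1\le\dots\le d_n$, and $d_n$ is infinite between distinct nodes. Let $\diam_t(\ta)$ be the largest $d_t$-distance between entries of $\ta$. The $d_t$-distance between two tuples is the least distance from an entry of one to an entry of the other. For a set $A$ of positions, $\ta_A$ is the subtuple of $\ta$ in those positions.

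Algorithm~\ref{alg:dp} builds a family $\cF_j$ of $j$-tuples for each $j$. For every time $t$ and center $o$, it classifies the shorter tuples that were near $o$ at time $t-1$. It keeps a few scattered members of each class and combines them in all ways. Since $2r_j\le r$, Lemma~\ref{lem:classes} applies each time it is called.

\begin{algorithm}[ht]
\caption{Representative Embeddings}\label{alg:dp}
\begin{algorithmic}[1]
\REQUIRE Network $N$ with capacities in $[1,\kappa]$, lists $L_1,\dots,L_k$, accuracy $\eps$
\ENSURE The family $\cF$ of Theorem~\ref{thm:family}
\STATE $\cF_1\gets$ all $1$-tuples, and $\cF_j\gets\emptyset$ for $j=2,\dots,k$
\FOR{$j=2,\dots,k$}
  \FORALL{$t\in\{1,\dots,n\}$ and $o\in W\setminus Z_{t-1}$}
    \FOR{$i=1,\dots,j-1$}
      \STATE $\cC_i\gets\{\tx\in\cF_i:\text{ all entries of $\tx$ lie in }B_{t-1}(o,2r_j),\text{ and }\diam_t(\tx)\le4r_i\}$
      \STATE Partition $\cC_i$ by Lemma~\ref{lem:classes}, with $Z=Z_{t-1}$ and $z=z_t$
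      \STATE In each class, greedily \emph{keep} tuples at pairwise $d_t$-distance more than $2\rho$, until $k$ are kept or none can be added
    \ENDFOR
    \FORALL{partitions of $\{1,\dots,j\}$ into at least two blocks}
      \STATE Fill each block $A$ with an $|A|$-tuple kept for this $(j,t,o)$, in all possible ways
      \STATE Add to $\cF_j$ every result whose entries are distinct
    \ENDFOR
  \ENDFOR
\ENDFOR
\RETURN the members of $\cF_k$ that are embeddings
\end{algorithmic}
\end{algorithm}

We turn to correctness and running time. Let $\tau=18k^2/\rho$ and $\delta_j=(2j-2)\tau$.

\begin{lemma}\label{lem:correct}
Let $0\le s\le n$, and let $\ta$ be a $j$-tuple with $\diam_s(\ta)\le r_j$. Then some $\tb\in\cF_j$ has all its entries in $B_s(a_1,2r_j)$ and satisfies $\ta\approx_{Z_s,\delta_j}\tb$.
\end{lemma}
\begin{proof}
We use induction on $j$, for all $s$ at once. For $j=1$ take $\tb=\ta$. Let $j\ge2$, and let $t$ be the first index with $\diam_t(\ta)>r_j$. It exists because $\diam_n(\ta)=\infty$, and $t>s$. Put $o=a_1$. Since $d_{t-1}(a_1,a_2)$ is finite, $o\notin Z_{t-1}$. We find $\tb$ among the tuples added in iteration $(j,t,o)$.

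\emph{Splitting the tuple.} Start with the partition of $\{1,\dots,j\}$ into singletons. As long as two blocks $A,A'$ satisfy $\diam_t(\ta_{A\cup A'})\le r_{|A|+|A'|}$, merge them. At the end every block has $\diam_t(\ta_A)\le r_{|A|}$, so there are at least two blocks. Let $o_A$ be the first entry of $\ta_A$.

Consider distinct blocks $A,A'$, and let $\sigma=\max\{r_{|A|},r_{|A'|}\}$. They were not merged, so two entries of $\ta_{A\cup A'}$ are at distance more than $r_{|A|+|A'|}\ge20\sigma$. These entries lie in different blocks, so $d_t(o_A,o_{A'})>18\sigma$. It follows that
\begin{equation}\label{eq:apart}
\text{the balls }B_t(o_A,8r_{|A|})\text{ are at pairwise $d_t$-distance at least }\rho.
\end{equation}

\emph{Replacing one block.} Call a filling of the blocks with tuples \emph{spread} if these tuples are at pairwise $d_t$-distance at least $\rho$. A spread filling has distinct entries, so it is a $j$-tuple. Suppose two spread fillings differ in one block only, where they contain tuples $\tx\approx_{Z_t,\delta}\tx'$. Let $Y$ be the set of entries in the other blocks. By Lemma~\ref{lem:metric}(c), each entry $x$ of $\tx$ or $\tx'$ has $d_t(x,Y)\ge\rho/k$. By Lemma~\ref{lem:exchange}, $\tx$ and $\tx'$ are related over $Z_t\cup Y$ with error $\delta+8k^2/\rho$. This means that the two $j$-tuples are related over $Z_t$ with the same error.

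\emph{Finding candidates.} Apply the induction hypothesis to $\ta_A$ at time $t$. It gives $\tx_A\in\cF_{|A|}$ with entries in $B_t(o_A,2r_{|A|})$ and with $\ta_A\approx_{Z_t,\delta_{|A|}}\tx_A$. Thus $\diam_t(\tx_A)\le4r_{|A|}$. Each entry $x$ of $\tx_A$ also satisfies
\[
d_{t-1}(o,x)\le d_{t-1}(o,o_A)+d_t(o_A,x)\le r_j+2r_{j-1}\le2r_j.
\]
So $\tx_A\in\cC_{|A|}$. Call $A$ \emph{rich} if $k$ tuples were kept in the class of $\tx_A$, and \emph{poor} otherwise. If $A$ is poor, the greedy process ran out of tuples, so some kept tuple $\ty_A$ of this class is within distance $2\rho$ of $\tx_A$. Since $\diam_t(\ty_A)\le4r_{|A|}$, the entries of $\ty_A$ are within $2r_{|A|}+2\rho+4r_{|A|}\le8r_{|A|}$ of $o_A$.

\emph{Two rounds of replacements.} Start from $\ta$. In the first round, go through the blocks and replace $\ta_A$ by $\ty_A$ if $A$ is poor and by $\tx_A$ if $A$ is rich. The entries in each block $A$ stay in $B_t(o_A,8r_{|A|})$, so by~\eqref{eq:apart} the filling is spread at every step.

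In the second round, go through the rich blocks. The $k$ tuples kept in the class of $\tx_A$ are at pairwise distance more than $2\rho$, so no node is within distance $\rho$ of two of them. The other blocks currently hold at most $k-1$ nodes. Hence one of the kept tuples is at distance at least $\rho$ from all these nodes, and we put it in place of $\tx_A$. The filling remains spread.

Let $\tb$ be the final tuple. Every block holds a kept tuple, so $\tb\in\cF_j$. Its entries lie in $B_{t-1}(o,2r_j)\subseteq B_s(a_1,2r_j)$. Each block $A$ incurs error $\delta_{|A|}$ from the induction, $2/\rho$ from one change within a class, and $8k^2/\rho$ for each of at most two replacements. This is at most $\delta_{|A|}+\tau$. As there are at least two blocks, the total error is at most
\[
\sum_A(2|A|-1)\tau\le(2j-2)\tau=\delta_j.
\]
So $\ta\approx_{Z_t,\delta_j}\tb$, and the relation also holds over $Z_s\subseteq Z_t$.
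\end{proof}

\begin{lemma}\label{lem:time}
Each $\cF_j$ has at most $n^2(k^2\Gamma)^k$ members, and Algorithm~\ref{alg:dp} runs in expected time $(k\Gamma)^{O(k)}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
There are at most $n^2$ pairs $(t,o)$ and at most $k^k$ partitions, and each block can be filled in at most $k\Gamma$ ways. This gives the size bound. The algorithm makes at most $k^2n^2$ calls to Lemma~\ref{lem:classes}, each on a subset of some $\cF_i$. All distances $d_t(a,b)$ are found by solving $O(n^3)$ linear programs, and the remaining steps take polynomial time per tuple.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Every embedding $\ta$ has $\diam_0(\ta)=0$. Lemma~\ref{lem:correct} with $s=0$ gives $\tb\in\cF_k$ with $\ta\approx_{\emptyset,\delta_k}\tb$, and $\delta_k\le36k^3/\rho\le\eps/2$. So $\tb$ is an embedding, and by Lemma~\ref{lem:dual} the two congestions are within a factor $e^{\eps/2}\le1+\eps$ for every request graph. Random choices are made only in Lemma~\ref{lem:screens}, where each outcome is verified, so the output is always correct.

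Finally, $r=2^{O(k)}/\eps$, so $p$ and $M$ are at most $\exp(2^{O(k)}/\eps)$. Hence $\Gamma\le\Lambda^{p^2+k}\exp\exp\exp(2^{O(k)}/\eps)$, and Lemma~\ref{lem:time} gives the stated bounds.
\end{proof}

\subsection{Other Server, Routing and Request Models}\label{sec:other}

Suppose that servers may host several VMs, subject to limits on resources such as cores and memory. Try each of the at most $k^k$ partitions of $V$ into groups that will share a server. Merge each group into one request node, adding parallel demands and dropping internal ones, and let its list be the servers that can host the whole group. Theorem~\ref{thm:main} then gives ratio $1+\eps$ within a time bound of the same form, and all server limits hold exactly.

Single paths suffice when demands are small. Suppose that $\max f_{ij}/\min c_{uv}\le\eps^2\OPT/(9\ln n)$, where $\OPT$ is the splittable optimum. Take an optimal routing for the embedding of Theorem~\ref{thm:main}, and let each request edge choose one of its paths at random in proportion to the flow, as in~\cite{RT}. By the Chernoff bound, a given link has congestion above $(1+\eps)^2\OPT$ with probability at most $n^{-3}$. So with probability at least $1-1/n$, no link does.

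A tenant may also specify a set of traffic matrices. In the virtual cluster model of~\cite{Ballani}, these are the matrices in which each VM has total traffic at most $B$. Suppose that the splittable routing may adapt to the matrix, and that the objective is the worst congestion over the set. Congestion is convex in the matrix, so an embedding can be evaluated at the vertices of this polytope, whose number depends only on $k$. The guarantee of Theorem~\ref{thm:family} holds for all matrices at once. It therefore gives ratio $1+\eps$ for this objective too, within a time bound of the form in Theorem~\ref{thm:main} if the ratio of the largest to the smallest capacity is polynomial in $n$.

\section{Conclusion and Future Work}\label{sec:conclusion}

With splittable routing, small requests can be allocated within $1+\eps$ of optimal congestion in every undirected network, in expected time whose dependence on the network is a fixed polynomial. Under standard assumptions, the reductions of Section~\ref{sec:hardness} exclude the same guarantee for exact solutions, for directed networks with lists, and for single-path routing.

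The main open question is how small $F$ can be, and in particular whether time $2^{\mathrm{poly}(k/\eps)}|I|^{O(1)}$ suffices. A deterministic version of Lemma~\ref{lem:screens} would make the whole algorithm deterministic. We also do not know whether the scheme extends to networks with capacities on switches, or what ratio is achievable in time $f(k)|I|^{O(1)}$ for single-path routing of large demands.

\end{document}
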